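\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\def\bb{{\mathbf b}}
\def\bd{{\mathbf d}}
\def\be{{\mathbf e}}
\def\bg{{\mathbf g}}
\def\br{{\mathbf r}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title[Combined preconditioning with short memory]
{Combined preconditioning for nonsymmetric definite systems at the optimal rate and with short memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
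We consider a nonsymmetric positive definite matrix $A$ and $k$ preconditioners. Suppose that some unknown linear combination $P$ of them is positive definite, that the fields of values of $A$ and $P$ lie in sectors of half-angles $\theta_A,\theta_P<\pi/2$, and that the symmetric parts of $P$ and $A^{-1}$ have relative condition number $\kappa$. We construct a Galerkin iteration which, in exact arithmetic, reduces the energy error by a factor $\varepsilon$ in $O(\kappa^{\pi/(2\pi-2\theta_A-2\theta_P)}\log(2/\varepsilon))$ steps, with a constant depending only on the angles. This is the best worst-case order for unrestarted Krylov methods that are given $P$. The iteration needs no transposes and no spectral information, and a run of $M$ steps stores $O(k\log M\log\log M)$ vectors. Minimization of the Euclidean residual cannot replace the Galerkin condition. On a family of such systems, with angles tending to $\pi/2$, the untruncated Galerkin iteration has cost polynomial in $k$, while every deterministic method that sees only the preconditioned matrices, multi-preconditioned GMRES included, has exponential cost. The results are applied to nonsymmetric additive Schwarz preconditioners.
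\end{abstract}

\maketitle

\section{Introduction}

For a large linear system there are usually several reasonable preconditioners, and it is seldom known in advance which one, or which mixture, is best. One would like to hand all of them to the iterative method and let it choose, without giving up the speed of a Krylov method.

For one symmetric positive definite (s.p.d.) preconditioner and an s.p.d. matrix, the conjugate gradient method sets the standard. It has the optimal worst-case rate, it has no parameters, and it stores a few vectors. For nonsymmetric matrices these properties come apart. GMRES stores its whole basis, and optimal short recurrences do not exist in general \cite{FM}. Restarting saves storage but may destroy the rate. If the preconditioner is nonsymmetric as well, the field of values of the preconditioned matrix may contain the origin, and the standard estimate \cite{EES} gives nothing. This happens for Schwarz preconditioners of nonsymmetric discontinuous Galerkin schemes \cite{AA}.

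That example led Ayuso de Dios, Barker and Vassilevski \cite{ABV} to combine the nonsymmetric Schwarz preconditioner with a symmetrized version of it, choosing the coefficients at each step by residual minimization. They prove that each step is at least as good as one restarted step with the symmetric preconditioner. This guarantee contains no Krylov acceleration, and it takes no advantage of the nonsymmetric preconditioner, which is the faster one in their experiments. They also give a more expensive variant that matches GMRES with the symmetric preconditioner. They leave open its limited-memory versions, the comparison with multi-preconditioned GMRES, and the indefinite case.

In this paper we show that for positive definite $A$ one can have the optimal worst-case rate of the best combination, no spectral parameters and nearly logarithmic storage at the same time. The key is to determine the coefficients by a Galerkin condition. All statements refer to exact arithmetic.

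In a first stage we keep all search directions. We show that the error is then controlled by polynomials in a compression of $PA$, for every linear combination $P$ of the preconditioners. This gives a convergence bound in terms of the numerical range of the pair $(P,A^{-1})$, provided this set does not contain or surround the origin (Theorem~\ref{thm:full}).

In a second stage we replace the stored directions by a few running averages with geometrically spaced time scales. Suppose that some combination $P$ is positive definite. Let $\theta_A,\theta_P$ be the sector angles of $A,P$, and let $\kappa$ be the relative condition number of the symmetric parts of $P$ and $A^{-1}$. Our main result, Theorem~\ref{thm:main}, states that in a run of $M$ steps the energy errors satisfy
\begin{equation}\label{eq:main}
\|\be_m\|\le C\exp\bigl(-c\,m/\kappa^{\beta}\bigr)\,\|\be_0\|,
\qquad
\beta=\frac{\pi}{2\pi-2\theta_A-2\theta_P},
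\end{equation}
with $O(k\log M\log\log M)$ stored vectors. The constants depend only on the two angles, and deteriorate as these approach $\pi/2$. The method is told neither $P$, nor $\kappa$, nor the angles. For symmetric data $\beta=1/2$. In general, no Krylov method preconditioned by $P$ has a smaller worst-case exponent, whatever its storage (Theorem~\ref{thm:sharp}). The comparison is between worst-case rates; we do not claim to match GMRES on each right-hand side.

Finally, we show that the Galerkin condition is essential. With one preconditioner, Galerkin and minimal residual iterates come from the same Krylov space. With many, the two approaches can differ exponentially in cost (Theorem~\ref{thm:lower}). The lower bound applies to every deterministic method that sees only the products of $A$ with the preconditioners. If $A$ is not definite, it applies to every deterministic method without transposes.

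The use of changing preconditioners goes back to \cite{AV,Saad}, and the simultaneous use of several to the multi-preconditioned CG and GMRES methods \cite{BG,GRS}. For symmetric data our untruncated iteration is the method of \cite{BG}. A recent bound of the type of \cite{EES} for flexible GMRES is given in \cite{GN}. Bounds for one fixed preconditioner are available when it is symmetric \cite{Spillane}, when the preconditioned field of values avoids the origin \cite{Beckermann}, or when the skew part of the preconditioned matrix is small \cite{ChenGreif}. For s.p.d. problems, good nonnegative combinations can be computed by semidefinite programming \cite{JLMSST}. Semi-iterative methods \cite{ENV} reach optimal asymptotic rates, but require the preconditioner and a spectral inclusion set. Truncated methods such as \cite{deSturler,BJM} need no such set, but we know of no bound like \eqref{eq:main} for them.

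We borrow several ideas. That a few orthogonality relations suffice for acceleration in the symmetric case is due to Nemirovski; see \cite{NY,NZ}. Our estimate of Faber polynomials follows \cite{TT}. Frequency-domain multipliers come from control theory (see \cite{LRP} for their use in optimization), and ours are perturbations of the fractional filters of \cite{Oustaloup}. The lower bound uses a resisting oracle \cite{NY}. For the role of transposes with a single matrix, see \cite{DEM}.

The outline of the paper is as follows. Section~\ref{sec:2} contains the assumptions. Section~\ref{sec:3} treats the untruncated iteration, and Section~\ref{sec:4} the iteration with short memory. The lower bounds are proved in Section~\ref{sec:5}. Section~\ref{sec:6} applies the theory to Schwarz methods. We report no numerical experiments.

\section{Problem formulation and basic notation}\label{sec:2}

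We consider the system
\[
A\bx=\bb,\qquad A\in\R^{n\times n},
\]
and matrices $P_1,\dots,P_k\in\R^{n\times n}$ representing the actions of the preconditioners. Typically $P_i=B_i^{-1}$, but the $P_i$ may be singular or indefinite. We denote their real linear span by $\cP$.

For a real matrix $X$ let $X_0=(X+X^T)/2$. We say that $X$ \emph{has angle} $\theta\in[0,\pi/2)$ if $X_0$ is s.p.d. and $|\arg \bv^*X\bv|\le\theta$ for all nonzero $\bv\in\C^n$.

\medskip
{\bf Assumption (H0):} {\it The matrix $A$ has angle $\theta_A$.}
\medskip

If $A$ is coercive and bounded with constants $c_0,c_1$ with respect to some s.p.d. matrix, as in \cite{ABV}, then (H0) holds with $\cos\theta_A=c_0/c_1$. We write
\[
\nu=1/\cos\theta_A,\qquad \|\bv\|^2=\bv^*A_0\bv,
\]
and denote the Euclidean norm by $\|\cdot\|_2$. Our second assumption says that a good combination exists.

\medskip
{\bf Assumption (H1):} {\it Some $P\in\cP$ has angle $\theta_P$ and satisfies}
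\begin{equation}\label{eq:H1}
\kappa^{-1}\,\bv^TA^{-1}\bv\le \bv^TP\bv\le \bv^TA^{-1}\bv\quad\text{for all }\bv\in\R^n .
\end{equation}

Since $\cP$ is a linear space, the upper constant $1$ is only a normalization. The next lemma is a form of \cite[Lemma 3.1]{ABV}.

\begin{lemma}\label{le:basic}
Let $X$ have angle $\theta$. Then $X^{-1}$ has angle $\theta$, and
\[
|\bu^*X\bv|\le\frac{(\bu^*X_0\bu)^{1/2}(\bv^*X_0\bv)^{1/2}}{\cos\theta},
\qquad
\cos^2\theta\;X_0^{-1}\le (X^{-1})_0\le X_0^{-1}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $(X\bv)^*X^{-1}(X\bv)=\overline{\bv^*X\bv}$. Write $X=X_0^{1/2}(I+S)X_0^{1/2}$, where $S$ is skew-symmetric and $\|S\|_2\le\tan\theta$. Then $\|I+S\|_2\le1/\cos\theta$, and the symmetric part of $(I+S)^{-1}$ is $(I+S^TS)^{-1}$.
\end{proof}

Given an initial guess $\bx_0$ and a subspace $\cS_m\subset\R^n$, the \emph{Galerkin iterate} is defined by
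\begin{equation}\label{eq:gal}
\bx_m\in\bx_0+\cS_m,\qquad \br_m:=\bb-A\bx_m\perp\cS_m .
\end{equation}
Under (H0) it exists and is unique, so the methods below cannot break down. We set $\cS_0=\{0\}$, $\be_m=\bx-\bx_m$ and $E_m=\|\be_m\|^2=\br_m^T\be_m$. By \eqref{eq:gal} and Lemma~\ref{le:basic},
\begin{equation}\label{eq:cea}
E_m=\br_m^T(\bx-\by)\quad\text{and}\quad \|\be_m\|\le\nu\|\bx-\by\|
\qquad\text{for all }\by\in\bx_0+\cS_m .
\end{equation}

\section{An abstract result}\label{sec:3}

The \emph{untruncated iteration} is \eqref{eq:gal} with
\begin{equation}\label{eq:full}
\cS_{m+1}=\cS_m+\spn\{P_1\br_m,\dots,P_k\br_m\}.
\end{equation}
In general these spaces do not contain the Krylov space of any member of $\cP$. We show that they contain the Krylov space of a compression. For $P\in\cP$ define
\[
W(P)=\Bigl\{\frac{\bv^*P\bv}{\bv^*A^{-1}\bv}:\ 0\ne\bv\in\C^n\Bigr\}.
\]

\begin{lemma}\label{le:compress}
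Assume {\rm(H0)}, and fix $P\in\cP$ and $m\ge1$. Let $\cE$ be the span of the errors $\be_0,\dots,\be_m$ of the untruncated iteration. There is a linear map $T:\cE\to\cE$ such that
\begin{equation}\label{eq:poly}
\|\be_m\|\le\nu\,\|p(T)\be_0\|
\end{equation}
for every complex polynomial $p$ of degree at most $m$ with $p(0)=1$, and
\begin{equation}\label{eq:res}
\|(z-T)^{-1}\|\le\frac{\nu}{\dist(z,W(P))}\qquad\text{for }z\notin W(P).
\end{equation}
\end{lemma}

\begin{proof}
Put $[\bv,\bu]=(A\bu)^*\bv$. Then $\re[\bv,\bv]=\|\bv\|^2$ and $|[\bv,\bu]|\le\nu\|\bv\|\|\bu\|$. Hence $T$ is well defined by
\[
[T\bv,\bu]=[PA\bv,\bu]\quad\text{for all }\bu,\bv\in\cE,
\]
and this identity extends to the complexification of $\cE$.

Let $\cE_j=\spn\{\be_0,\dots,\be_j\}$ and $\cD_j=\spn\{\be_i-\be_{i+1}:i<j\}$, so that $\cD_j\subset\cE_j\cap\cS_j$. For $j<m$ write
\[
T\be_j=\bd+\bu,\qquad \bd\in\cD_{j+1},\quad \bu\in\spn\{\be_{j+1},\dots,\be_m\}.
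\]
The vector $A\bu$ is a combination of $\br_{j+1},\dots,\br_m$, so it is orthogonal to $\cS_{j+1}$. This space contains both $\bd$ and $PA\be_j=P\br_j$. Therefore $[\bu,\bu]=[T\be_j,\bu]-[\bd,\bu]=0$, and $\bu=0$.

We have shown that $T\cE_j\subset\cD_{j+1}$. By induction $T^j\be_0\in\cD_j\subset\cS_m$ for $1\le j\le m$. Thus $E_m=\br_m^Tp(T)\be_0$, which gives \eqref{eq:poly}.

For nonzero $\bv$ in the complexification of $\cE$, the quotient $[T\bv,\bv]/[\bv,\bv]$ belongs to $W(P)$. Consequently
\[
\nu\|(z-T)\bv\|\,\|\bv\|\ge|[(z-T)\bv,\bv]|\ge\dist(z,W(P))\,\|\bv\|^2,
\]
which is \eqref{eq:res}.
\end{proof}

Call $K\subset\C\setminus\{0\}$ \emph{admissible} if it is compact and connected, has more than one point, and has connected complement. Let $\Phi$ map the complement conformally onto $\{|w|>1\}$ with $\Phi(\infty)=\infty$, and put $\rho(K)=1/|\Phi(0)|<1$. The Bernstein--Walsh inequality \cite{Ransford} states that
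\begin{equation}\label{eq:BW}
\max_K|p|\ge\rho(K)^m\qquad\text{if }\deg p\le m,\ p(0)=1 .
\end{equation}
Thus $\rho(K)$ is the best convergence factor that polynomials can achieve on $K$.

\begin{theorem}\label{thm:full}
Assume {\rm(H0)}. For every $P\in\cP$ and every admissible $K\supset W(P)$, the untruncated iteration satisfies
\[
\|\be_m\|\le24\,\nu^2(m+1)\,\rho(K)^m\,\|\be_0\|,\qquad m\ge0 .
\]
\end{theorem}

\begin{proof}
Write $\rho=\rho(K)$. If $\rho^{-m}<24(m+1)$, the claim follows from \eqref{eq:cea} with $\by=\bx_0$. Assume the opposite. Let $\Psi=\Phi^{-1}$, and let $F_m$ be the Faber polynomial of $K$, that is, the polynomial part of $\Phi^m$ at infinity. The spectrum of $T$ lies in $K$, so
\[
F_m(T)=\frac1{2\pi i}\oint_{|w|=1+1/m}w^m\,\Psi'(w)\,(\Psi(w)-T)^{-1}\,dw .
\]
Koebe's one-quarter theorem, applied on the disc of radius $1/m$ about $w$, gives $\dist(\Psi(w),K)\ge|\Psi'(w)|/(4m)$. By \eqref{eq:res},
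\[
\|F_m(T)\|\le4\nu m(1+1/m)^{m+1}\le11\,\nu(m+1).
\]
The same computation for a scalar gives $|F_m|\le11(m+1)$ on $K$. The function $F_m-\Phi^m$ is holomorphic outside $K$ and vanishes at infinity. By the maximum principle it is bounded by $12(m+1)$, and hence $|F_m(0)|\ge\rho^{-m}/2$. It remains to take $p=F_m/F_m(0)$ in \eqref{eq:poly}.
\end{proof}

The set $K$ need not be convex, and $P$ need not be definite.

\section{A combined preconditioner with short memory}\label{sec:4}

The spaces \eqref{eq:full} gain up to $k$ dimensions at each step. We now show that, under (H1), spaces of small fixed dimension are enough.

\subsection{Construction of the method}

The only input besides the system and the preconditioners is a number $M\ge16$, which may be taken to be the maximal number of steps. Put
\[
\eta=\min\Bigl\{1,\frac{\pi^2}{\log\log M}\Bigr\},\qquad
N=\Bigl\lceil\frac{\log M}{\eta}\Bigr\rceil,\qquad
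\sigma_l=e^{-l\eta},\qquad q_l=\frac{1-\sigma_l}{1+\sigma_l}.
\]
Logarithms are natural. For $M\le10^{8000}$ we simply have $\eta=1$ and $N=\lceil\log M\rceil$.

For $l=0,\dots,N$ we keep a running average of the iterates and a running sum of the residuals. Starting from $\by_{l,0}=\bx_0$ and $\bg_{l,0}=0$, they are updated by
\begin{equation}\label{eq:avg}
\by_{l,m+1}=q_l\,\by_{l,m}+(1-q_l)\,\bx_m,\qquad
\bg_{l,m+1}=q_l\,\bg_{l,m}+\br_m .
\end{equation}
The \emph{short-memory iteration} is \eqref{eq:gal} with
\begin{equation}\label{eq:short}
\cS_m=\spn\{\by_{l,m}-\bx_0,\ P_i\,\bg_{l,m}:\ 0\le l\le N,\ 1\le i\le k\}.
\end{equation}
Since $q_0=0$, the index $l=0$ contributes the previous iterate and its $k$ preconditioned residuals. Each further time scale receives its own combined preconditioner, whose coefficients change from step to step.

The spanning vectors in \eqref{eq:short} and their images under $A$ can be updated by the recurrences \eqref{eq:avg}. A step therefore requires one application of each $P_i$, $k$ products with $A$, and the assembly and solution of a Galerkin system of order at most $(k+1)(N+1)$. The method stores $O(kN)=O(k\log M\log\log M)$ vectors.

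\subsection{Convergence}

In this subsection $c$ and $C$ denote positive constants that depend only on the angles. We first construct two rational functions that imitate a fractional integral and a fractional derivative. Their poles are dictated by the numbers $q_l$.

Fix $J\in\{1,\dots,N\}$ and set
\begin{equation}\label{eq:tau}
\sigma=\sigma_J,\qquad \delta=\frac\sigma4,\qquad
\tau_l=\frac{\sigma_l-\delta}{1-\delta\sigma_l}\quad(0\le l\le J).
\end{equation}
The ratio $\tau_l/\sigma_l=(1-\delta/\sigma_l)/(1-\delta\sigma_l)$ is increasing in $\sigma_l$, and $\delta/\sigma_l\le1/4$. Hence
\begin{equation}\label{eq:tauprop}
\tau_0=1,\qquad \frac{\tau_{l-1}}{\tau_l}\ge e^\eta,\qquad
1\le\frac{\sigma_l}{\tau_l}\le1+\frac{\sigma}{3\sigma_l}\le\frac43 .
\end{equation}
For real $\omega$ we use the low- and high-frequency weights
\[
\psi_0(\omega)=\frac{\sigma}{|\sigma+i\omega|},\qquad
\psi_\infty(\omega)=\frac{|\omega|}{|1+i\omega|}.
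\]

\begin{lemma}\label{le:mult}
Let $0\le\theta<\pi/2$ and $\gamma=1-2\theta/\pi$. There are real rational functions $\mu_+$ and $\mu_-$, equal to $1$ at infinity and with simple poles at $-\tau_1,\dots,-\tau_J$ only, with the following properties.
\begin{enumerate}
\item[(i)] For real $\omega\neq0$ and $|\arg\xi|\le\theta$,
\[
\re\bigl(\mu_+(i\omega)\xi\bigr)\ge c\,\sigma^{-\gamma}\psi_0^2\,\re\xi,\qquad
\re\bigl(\mu_-(i\omega)\xi\bigr)\ge c\,\psi_\infty^2\,\re\xi .
\]
\item[(ii)] $\mu_+(1)\le2$ and $\mu_-(\delta)\le C\sigma^\gamma$.
\item[(iii)] $\mu_-(w)=1-\sum_{l=1}^Jb_l/(w+\tau_l)$, with $b_l>0$ and $\sum_lb_l/\tau_l^2\le C\sigma^{\gamma-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
d=\frac{\gamma\eta}{1+5/\log M},\qquad d_l=\frac{d}{1+\sigma/\sigma_l},\qquad
\mu_\pm(w)=\prod_{l=1}^J\frac{w+\tau_le^{\pm d_l}}{w+\tau_l}.
\]
Note that $\gamma\eta/6\le d<\eta\le1$. Let $I_l^\pm$ be the interval with endpoints $\log\tau_l$ and $\log\tau_l\pm d_l$. By \eqref{eq:tauprop}, for each sign these intervals are disjoint. Their unions satisfy $I^+\subset[\log\tau_J,0]$ and $I^-\subset[\log\tau_J-1,0]$. For $\re w\ge0$,
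\begin{equation}\label{eq:logmu}
\log\mu_\pm(w)=\pm\int_{I^\pm}\frac{e^u}{w+e^u}\,du .
\end{equation}
In particular $\mu_\pm(0)=G^{\pm1}$, where $\log G=\sum_ld_l$. We have $J\eta=\log(1/\sigma)\le2\log M$ and $\sum_l\sigma/\sigma_l\le1/(1-e^{-\eta})\le2/\eta$. Therefore
\begin{equation}\label{eq:G}
\log G\ge Jd-2\ge\gamma\log(1/\sigma)-12 .
\end{equation}

\emph{The argument.} By symmetry we may take $\omega>0$. Put
\[
\chi(u)=\frac1{2\cosh(u-\log\omega)} .
\]
Then $\chi(u+a)\le e^{|a|}\chi(u)$, and \eqref{eq:logmu} gives $|\arg\mu_\pm(i\omega)|=\int_{I^\pm}\chi$.

For $l\in\mathbb Z$ let $\widetilde I_l$ be the interval with endpoints $-l\eta$ and $-l\eta\pm d$. For $1\le l\le J$, translating $I_l^\pm$ by $\log(\sigma_l/\tau_l)$ gives a subinterval $I_l'$ of $\widetilde I_l$ of length $d_l$. On $\widetilde I_l$ the function $\chi$ varies by a factor less than $3$. Using \eqref{eq:tauprop},
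\[
\int_{I_l^\pm}\chi\le\Bigl(1+\frac{\sigma}{3\sigma_l}\Bigr)\int_{I_l'}\chi
=\Bigl(1+\frac{d-d_l}{3d_l}\Bigr)\int_{I'_l}\chi\le\int_{\widetilde I_l}\chi .
\]
The Fourier transform of $1/(2\cosh u)$ is $\pi/(2\cosh(\pi t/2))$. Poisson summation and the choice of $\eta$ give, for every $u$,
\[
\eta\sum_{l\in\mathbb Z}\chi(u-l\eta)\le\frac\pi2\sum_{j\in\mathbb Z}\frac1{\cosh(\pi^2j/\eta)}
\le\frac\pi2\bigl(1+5e^{-\pi^2/\eta}\bigr)\le\frac\pi2\Bigl(1+\frac5{\log M}\Bigr).
\]
Integrating over an interval of length $d$, we obtain
\[
\sum_{l\in\mathbb Z}\int_{\widetilde I_l}\chi\le\frac{\gamma\pi}2=\frac\pi2-\theta .
\]
The terms with $l>J$ or $l\le0$ do not occur in $\mu_\pm$, and they provide a margin. Each term satisfies $\int_{\widetilde I_l}\chi\ge e^{-2}(d/\eta)\int_{-l\eta}^{-(l-1)\eta}\chi$. Moreover
\[
\int_{-\infty}^{\log\sigma}\chi=\arctan\frac\sigma\omega\ge\psi_0,\qquad
\int_0^\infty\chi=\arctan\omega\ge\psi_\infty .
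\]
Hence $|\arg\mu_\pm(i\omega)|\le\pi/2-\theta-c(\psi_0+\psi_\infty)$, and so
\begin{equation}\label{eq:margin}
\re\bigl(\mu_\pm(i\omega)\xi\bigr)\ge c\,(\psi_0+\psi_\infty)\,|\mu_\pm(i\omega)|\,\re\xi
\qquad\text{for }|\arg\xi|\le\theta .
\end{equation}

\emph{The modulus.} Taking real parts in \eqref{eq:logmu},
\[
\log\frac{G}{|\mu_+(i\omega)|}\le\int_{\log\tau_J}^\infty\frac{\omega^2\,du}{\omega^2+e^{2u}}
=\log\frac{|\tau_J+i\omega|}{\tau_J},
\]
\[
\log\frac1{|\mu_-(i\omega)|}\le\int_{-\infty}^0\frac{e^{2u}\,du}{\omega^2+e^{2u}}=\log\frac1{\psi_\infty}.
\]
Thus $|\mu_+(i\omega)|\ge\frac34G\psi_0$ and $|\mu_-(i\omega)|\ge\psi_\infty$. Together with \eqref{eq:G} and \eqref{eq:margin} this proves (i).

\emph{The real axis.} By \eqref{eq:logmu}, $\log\mu_+(1)\le\int_{-\infty}^0e^u(1+e^u)^{-1}du=\log2$. The residue of $\mu_-$ at $-\tau_l$ is
\[
-b_l=\tau_l(e^{-d_l}-1)\prod_{j\ne l}\frac{\tau_je^{-d_j}-\tau_l}{\tau_j-\tau_l}.
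\]
It is negative because the intervals $I_j^-$ are disjoint. Differentiating \eqref{eq:logmu},
\[
\sum_l\frac{b_l}{\tau_l^2}=\mu_-'(0)=\frac1G\int_{I^-}e^{-u}\,du\le\frac{e}{G\tau_J}\le\frac4{G\sigma}.
\]
Since $\mu_-$ is concave on $[0,\infty)$, we get $\mu_-(\delta)\le\mu_-(0)+\delta\mu_-'(0)\le2/G$. Now (ii) and (iii) follow from \eqref{eq:G}.
\end{proof}

We next prove the main result of the paper.

\begin{theorem}\label{thm:main}
Assume {\rm(H0)} and {\rm(H1)}, and let $\beta=\pi/(2\pi-2\theta_A-2\theta_P)$. There are constants $c,C>0$, depending only on $\theta_A$ and $\theta_P$, such that the short-memory iteration satisfies
\begin{equation}\label{eq:rate}
\|\be_m\|\le C\exp\bigl(-c\,m/\kappa^\beta\bigr)\,\|\be_0\|
\end{equation}
for all $m\le M$. If $M\ge C\kappa^\beta$, then \eqref{eq:rate} holds for all $m$. The same is true if arbitrary further directions are added to the spaces \eqref{eq:short}. In particular, the untruncated iteration satisfies \eqref{eq:rate} for all $m$.
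\end{theorem}

\begin{proof}
Let $P$ be as in (H1). Put $\gamma_A=1-2\theta_A/\pi$ and $\gamma_P=1-2\theta_P/\pi$, so that $\gamma_A+\gamma_P=1/\beta$. Fix $J\in\{1,\dots,N\}$, to be chosen later, use the notation \eqref{eq:tau}, and let $R=(1+\delta)/(1-\delta)$. We have $R^2=(1+\delta')/(1-\delta')$ with $\delta'=2\delta/(1+\delta^2)\le\sigma/2$. Hence
\begin{equation}\label{eq:Rq}
1-R^2q_l=\frac{2(\sigma_l-\delta')}{(1-\delta')(1+\sigma_l)}\ge\frac{\sigma_l}2,\qquad0\le l\le J .
\end{equation}

\emph{Step 1: the Galerkin conditions on a circle.} Fix an integer $m_*\ge0$ and define
\[
\widehat\br(\zeta)=\sum_{m=0}^{m_*}\zeta^m\br_m,\qquad
f=\widehat\br^{\,*}A^{-1}\widehat\br,\qquad h=\widehat\br^{\,*}P\,\widehat\br .
\]
By Lemma~\ref{le:basic} and (H1), at every point where $\widehat\br\neq0$,
\begin{equation}\label{eq:pointwise}
|\arg f|\le\theta_A,\qquad|\arg h|\le\theta_P,\qquad \re h\le\re f\le\kappa\re h .
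\end{equation}
Let $\mean{\cdot}$ denote the mean over the circle $|\zeta|=R$. If $a(\zeta)=\sum_{j\ge0}a_j\zeta^j$ is holomorphic near $\{|\zeta|\le R\}$, then
\begin{equation}\label{eq:parseval}
\mean{ah}=\sum_{m=0}^{m_*}R^{2m}\sum_{j=0}^ma_{m-j}\,\br_m^TP\br_j,\qquad
\mean{af}=\sum_{m=0}^{m_*}R^{2m}\sum_{j=0}^ma_{m-j}\,\br_m^T\be_j .
\end{equation}
In particular $\mean h$ and $\mean f=\sum_{m\le m_*}R^{2m}E_m$ are real and nonnegative.

With the convention $0^0=1$, the recurrences \eqref{eq:avg} give
\begin{equation}\label{eq:solved}
\bg_{l,m}=\sum_{j<m}q_l^{m-1-j}\br_j,\qquad
\bx-\by_{l,m}=q_l^m\be_0+(1-q_l)\sum_{j<m}q_l^{m-1-j}\be_j .
\end{equation}
Since $P\bg_{l,m}\in\cS_m$, we have $\br_m^TP\bg_{l,m}=0$. By \eqref{eq:cea}, we also have $\br_m^T(\bx-\by_{l,m})=\br_m^T\be_0=E_m$. These are the only properties of the iterates that we use. Apply \eqref{eq:parseval} to
\[
\phi_l(\zeta)=\frac{(1-q_l)\zeta}{1-q_l\zeta},\qquad0\le l\le J,
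\]
which is allowed by \eqref{eq:Rq}. We obtain
\begin{equation}\label{eq:moments}
\mean{\phi_lh}=0,\qquad \mean{\phi_lf}=\mean f-D_l,\qquad D_l:=\sum_{m=0}^{m_*}(R^2q_l)^mE_m .
\end{equation}
As $E_m\le\nu^2E_0$, \eqref{eq:Rq} gives
\begin{equation}\label{eq:D}
0\le D_l\le2\nu^2E_0/\sigma_l .
\end{equation}

\emph{Step 2: a change of variable.} Put $w=(R-\zeta)/(R+\zeta)$. The circle $|\zeta|=R$ becomes the imaginary axis $w=i\omega$. The points $\zeta=0,\,1,\,1/q_l$ become $w=1,\,\delta,\,-\tau_l$. Hence
\begin{equation}\label{eq:phiw}
\phi_l=\frac{(\tau_l+\delta)(1-w)}{(1-\delta)(w+\tau_l)},\qquad
\frac1{w+\tau_l}=\frac1{1+\tau_l}+s_l\phi_l,
\end{equation}
where
\[
0<s_l=\frac{1-\delta}{(1+\tau_l)(\tau_l+\delta)}\le\frac1{\tau_l}.
\]
Let $\mu_+$ be given by Lemma~\ref{le:mult} with $\theta=\theta_P$, and $\mu_-$ by the same lemma with $\theta=\theta_A$. By \eqref{eq:phiw}, $\mu_+-\mu_+(1)$ is a linear combination of the $\phi_l$. So \eqref{eq:moments} gives
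\begin{equation}\label{eq:muplus}
\mean{\mu_+h}=\mu_+(1)\mean h\le2\mean h .
\end{equation}
Likewise $\mu_-=\mu_-(1)-\sum_lb_ls_l\phi_l$, and every $\phi_l$ equals $1$ at $w=\delta$. By \eqref{eq:moments}, \eqref{eq:D}, the inequality $\tau_l\le\sigma_l$, and parts (ii) and (iii) of the lemma,
\begin{equation}\label{eq:muminus}
\mean{\mu_-f}=\mu_-(\delta)\mean f+\sum_{l=1}^Jb_ls_lD_l\le C\sigma^{\gamma_A}\bigl(\mean f+E_0/\sigma\bigr).
\end{equation}

\emph{Step 3: four inequalities.} First, \eqref{eq:phiw} and \eqref{eq:tauprop} give $|\phi_J|\le3(\psi_0+\sigma)$ on the circle. Since $|f|\le\nu\re f$,
\[
\mean f-D_J=\mean{\phi_Jf}\le\nu\mean{|\phi_J|\re f}\le\tfrac12\mean f+\tfrac12\nu^2\mean{|\phi_J|^2\re f}.
\]
Therefore
\begin{equation}\label{eq:a}
\mean f\le C\bigl(E_0/\sigma+\mean{\psi_0^2\re f}+\sigma^2\mean f\bigr).
\end{equation}
Second, by \eqref{eq:pointwise}, Lemma~\ref{le:mult}(i) and \eqref{eq:muplus},
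\begin{equation}\label{eq:b}
\mean{\psi_0^2\re f}\le\kappa\mean{\psi_0^2\re h}\le C\kappa\,\sigma^{\gamma_P}\mean h .
\end{equation}
Third, $\phi_0=\zeta$, so $\mean h=\mean{(1-\zeta/R)h}$. On the circle $|1-\zeta/R|=2\psi_\infty$. The Cauchy--Schwarz inequality and \eqref{eq:pointwise} now give
\begin{equation}\label{eq:c}
\mean h\le\frac4{\cos^2\theta_P}\mean{\psi_\infty^2\re h}\le C\mean{\psi_\infty^2\re f}.
\end{equation}
Fourth, by Lemma~\ref{le:mult}(i) and \eqref{eq:muminus},
\begin{equation}\label{eq:d}
\mean{\psi_\infty^2\re f}\le C\sigma^{\gamma_A}\bigl(\mean f+E_0/\sigma\bigr).
\end{equation}
Combine \eqref{eq:a}--\eqref{eq:d} and use $\sigma^2\le\kappa\sigma^{1/\beta}$. With a constant $C_1\ge1$ depending only on the angles,
\begin{equation}\label{eq:loop}
\mean f\le C_1E_0/\sigma+C_1\kappa\,\sigma^{1/\beta}\bigl(\mean f+E_0/\sigma\bigr).
\end{equation}

\emph{Step 4: conclusion.} Put $M_0=(2C_1\kappa)^\beta>1$. If $M<M_0$, then \eqref{eq:rate} for $m\le M$ follows from $\|\be_m\|\le\nu\|\be_0\|$, after enlarging $C$.

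Let $M\ge M_0$, and let $J$ be the least index with $\sigma_J\le1/M_0$. Then $1\le J\le N$ and $\sigma\ge1/(eM_0)$. Inequality \eqref{eq:loop} yields $\mean f\le CE_0/\sigma$. As $m_*$ is arbitrary,
\[
\sum_{m\ge0}R^{2m}E_m\le CE_0/\sigma .
\]
By \eqref{eq:solved}, $\bx-\by_{J,m}$ is a convex combination of errors. Since $q_J\le R^{-2}$ and $1-q_J\le2\sigma$, \eqref{eq:cea} gives
\[
E_m\le\nu^2\|\bx-\by_{J,m}\|^2
\le\nu^2R^{-2m}\Bigl(E_0+2\sigma R^2\sum_{j<m}R^{2j}E_j\Bigr)\le CR^{-2m}E_0 .
\]
Finally $R\ge e^{\sigma/2}$ and $\sigma\ge c\kappa^{-\beta}$, which proves \eqref{eq:rate}.

The relations used in Step 1 remain valid when $\cS_m$ is enlarged. The spaces \eqref{eq:full} contain the vectors in \eqref{eq:short} for every $M$. This proves the last two assertions.
\end{proof}

The iterates do not depend on $P$. Thus \eqref{eq:rate} holds simultaneously for all combinations satisfying (H1), each with its own $\kappa$ and $\theta_P$.

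\subsection{Optimality of the exponent}

The exponent $\beta$ is the one that classical potential theory attaches to a corner of half-angle $\theta_A+\theta_P$. We include the argument that it cannot be lowered, even when $P$ is known and the whole Krylov basis is stored.

\begin{theorem}\label{thm:sharp}
Given $\theta_A,\theta_P\in[0,\pi/2)$, there is $C>0$ with the following property. For every $\kappa\ge2C$ and $m\ge1$ there are $A$ and $P$ satisfying {\rm(H0)} and {\rm(H1)}, and $\bb\ne0$, such that
\[
\|\bx-\by\|\ge\Bigl(\frac{1-(C/\kappa)^\beta}{1+(C/\kappa)^\beta}\Bigr)^m\|\bx\|
\quad\text{for all }\by\in\spn\{(PA)^jP\bb:0\le j<m\}.
\]
\end{theorem}

\begin{proof}
Let $\varphi=\theta_A+\theta_P$ and $0<a\le1/2$. Consider the lens
\[
K=\{a,1\}\cup\Bigl\{z:\ \Bigl|\arg\frac{z-a}{1-z}\Bigr|\le\varphi\Bigr\}.
\]
The function $((z-a)/(z-1))^\beta$ maps its complement in the Riemann sphere onto the right half-plane, sending $\infty$ to $1$ and $0$ to $a^\beta$. Hence $\rho(K)=(1-a^\beta)/(1+a^\beta)$. The lens lies in the sector of half-angle $\varphi$ with vertex $a$. Its points therefore satisfy $|\arg z|\le\varphi$ and $c'a\le|z|\le C'$, with constants depending only on $\varphi$.

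Let $p_*$ minimize $\max_K|p|$ among polynomials of degree at most $m$ with $p(0)=1$. By the characterization of best uniform approximations \cite{RS}, there are finitely many points $z_j\in K$ at which $|p_*|$ is maximal, and positive weights $t_j$ with sum $1$, such that $p_*$ is orthogonal to $z,\dots,z^m$ for the corresponding discrete measure. By \eqref{eq:BW}, every such polynomial $p$ then satisfies $\sum_jt_j|p(z_j)|^2\ge\rho(K)^{2m}$.

Factor $z_j=u_jv_j$ with $|u_j|=1$, $|\arg u_j|\le\theta_A$ and $|\arg v_j|\le\theta_P$. Identify $\C$ with $\R^2$, and let $A$ and $P$ be the real block diagonal matrices of multiplication by the $u_j$ and the $v_j$. They have angles $\theta_A$ and $\theta_P$. The ratios $\re v_j/\re u_j^{-1}$ lie between $c'a\cos\theta_P$ and $C'/\cos\theta_A$. So for $a=C/\kappa$ with suitable $C$, a positive multiple of $P$ satisfies \eqref{eq:H1}. Rescaling $P$ does not change the Krylov space.

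Choose $\bx$ so that its $j$-th block has squared energy norm $t_j$, and put $\bb=A\bx$. For $\by$ in the Krylov space, $\bx-\by=p(PA)\bx$ with $p(0)=1$. Hence $\|\bx-\by\|^2=\sum_jt_j|p(z_j)|^2\ge\rho(K)^{2m}$.
\end{proof}

\section{Comparison with multi-preconditioned GMRES}\label{sec:5}

We now show that residual minimization cannot provide such guarantees. Take $\bx_0=0$. We consider two kinds of deterministic methods. Both know $\bb$, choose their queries adaptively, and may compute freely with the answers.

A \emph{residual method} submits vectors $\bv$ and receives $AP_1\bv,\dots,AP_k\bv$. At the end it names vectors $\bv_1,\dots,\bv_k$, and its output is $\by=\sum_iP_i\bv_i$. This class contains the combined method of \cite{ABV}, flexible GMRES with preconditioners from the list, and complete or deterministically truncated multi-preconditioned GMRES \cite{GRS}, when they minimize the Euclidean residual. Indeed, these methods compute their coefficients from $\bb$ and the vectors $AP_i\bv$. One query uses as many matrix applications as one step of our iterations. Our iterations are not in this class, since they also use the vectors $P_i\bv$ as test vectors.

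A \emph{transpose-free method} submits vectors $\bv$, receives $A\bv,P_1\bv,\dots,P_k\bv$, and outputs an arbitrary vector $\by$.

For integers $p\ge1$ and $k\ge2$ define $\Lambda$ and $\theta$ by
\begin{equation}\label{eq:Lambda}
\Lambda=\prod_{j=0}^{p-1}\frac{k+2j}{1+2j},\qquad\cos\theta=\frac1{12p}.
\end{equation}
Recall that $1/\Lambda$ is the mean of $\alpha_1^{2p}$ over the unit sphere of $\R^k$. The next lemma shows that a good combination can be hidden behind any small set of uninformative answers.

\begin{lemma}\label{le:hide}
Let $D\subset\R^n$ be a subspace with $\dim D<\Lambda/4$. Let $V_1,\dots,V_k:D\to\R^n$ be linear Euclidean isometries with mutually orthogonal ranges. Then there are a unit vector $\alpha\in\R^k$, a skew-symmetric matrix $S$ with $\|S\|_2\le\tan\theta$, and matrices $T_i\in\R^{n\times n}$ extending $V_i$, such that
\[
\sum_{i=1}^k\alpha_iT_i=(I-S)(I+S)^{-1}.
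\]
\end{lemma}

\begin{proof}
Let $\alpha,\alpha'$ be independent and uniform on the unit sphere. For a tensor $t\in(\R^k)^{\otimes2p}$ put $g(\alpha)=t\cdot\alpha^{\otimes2p}$. The Cauchy--Schwarz inequality and the bound $2g(\alpha)g(\alpha')\le g(\alpha)^2+g(\alpha')^2$ give
\[
(\mathbb Eg^2)^2=\bigl(t\cdot\mathbb E[g(\alpha)\alpha^{\otimes2p}]\bigr)^2
\le\|t\|_2^2\,\mathbb E\bigl[g(\alpha)g(\alpha')(\alpha\cdot\alpha')^{2p}\bigr]
\le\frac{\|t\|_2^2}\Lambda\,\mathbb Eg^2 .
\]
Thus $\mathbb Eg^2\le\|t\|_2^2/\Lambda$.

Let $\Pi$ be the orthogonal projection onto $D$. Put $X_i=\Pi V_i:D\to D$ and $X_\alpha=\sum_i\alpha_iX_i$. The ranges of the $V_i$ are orthogonal, so $\sum_iX_iX_i^T\le I$. By induction, the sum of $YY^T$ over all $k^{2p}$ ordered products $Y=X_{i_1}\cdots X_{i_{2p}}$ is at most $I$. Apply the previous estimate to each entry of $X_\alpha^{2p}$ in an orthonormal basis of $D$. In the Frobenius norm this gives
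\[
\mathbb E\|X_\alpha^{2p}\|_F^2\le\frac1\Lambda\sum_Y\|Y\|_F^2\le\frac{\dim D}\Lambda<\frac14 .
\]
Fix $\alpha$ with $\|X_\alpha^{2p}\|_2\le1/2$. The map $V=\sum_i\alpha_iV_i$ is an isometry, and $X_\alpha=\Pi V$ is a contraction. Since $I-X_\alpha^{2p}=\sum_{j<2p}(-X_\alpha)^j(I+X_\alpha)$,
\[
\tfrac12\|\bv\|_2\le2p\,\|\bv+X_\alpha\bv\|_2\le2p\,\|\bv+V\bv\|_2,\qquad\bv\in D .
\]
Hence $\bv+V\bv\mapsto\bv-V\bv$ defines a linear map of norm at most $8p$ on $D'=(I+V)D$. It sends each vector to an orthogonal one. With respect to $\R^n=D'\oplus D'^\perp$ it therefore has blocks $S_{11},S_{21}$ with $S_{11}$ skew-symmetric. Set
\[
S=\begin{pmatrix}S_{11}&-S_{21}^T\\S_{21}&0\end{pmatrix}.
\]
Then $\|S\|_2\le8\sqrt2\,p\le\tan\theta$. For $\bv\in D$ we have $(I+S)(\bv+V\bv)=2\bv$ and $(I-S)(\bv+V\bv)=2V\bv$. So $U=(I-S)(I+S)^{-1}$ extends $V$. The matrices $T_i=V_i\Pi+\alpha_iU(I-\Pi)$ have the required properties.
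\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Lambda$ and $\theta$ be given by \eqref{eq:Lambda}, let $n\ge k\Lambda$, and let $0\ne\bb\in\R^n$.
\begin{enumerate}
\item[(a)] For every residual method that makes fewer than $\Lambda/4-k$ queries, there are $A,P_1,\dots,P_k$ satisfying {\rm(H0)} and {\rm(H1)}, with $A_0=I$, $\kappa=1$ and $\theta_A=\theta_P=\theta$, for which its output satisfies
\[
\|\bb-A\by\|_2\ge\|\bb\|_2 .
\]
On the same data, the untruncated Galerkin iteration satisfies
\[
\|\br_m\|_2\le24\,(12p)^3(m+1)\exp\Bigl(-\frac m{288p^2}\Bigr)\|\bb\|_2 .
\]
\item[(b)] For every transpose-free method that makes fewer than $\Lambda/4-1$ queries, there are an orthogonal matrix $A$ and matrices $P_1,\dots,P_k$ for which $\|\bb-A\by\|_2\ge\|\bb\|_2$, although for some $P\in\cP$ the matrix $AP$ is orthogonal with all eigenvalues in $\{|\arg z|\le2\theta\}$.
\end{enumerate}
\end{theorem}

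\begin{proof}
(a) We answer the queries by isometries $V_1,\dots,V_k$ defined on the span $D$ of the vectors submitted so far. When a query enlarges $D$, take a unit vector of the new space orthogonal to the old one. Map it to $k$ orthonormal vectors that are orthogonal to $\bb$ and to all earlier images. At the end, treat $\bv_1,\dots,\bv_k$ as further queries. Then $\dim D<\Lambda/4$, and $n\ge k\Lambda$ leaves room for all these choices.

Apply Lemma~\ref{le:hide} and put $A=I-S$ and $P_i=A^{-1}T_i$. These data reproduce all the answers. The vector $A\by=\sum_iV_i\bv_i$ is orthogonal to $\bb$, which gives the lower bound.

The matrix $A$ has angle $\theta$ and $A_0=I$. The combination $P=\sum_i\alpha_iP_i$ equals $(I+S)^{-1}=A^{-T}$, so (H1) holds with $\kappa=1$. Moreover $\bv^*P\bv$ is the complex conjugate of $\bv^*A^{-1}\bv$. Thus $W(P)$ lies in the arc $K=\{e^{it}:|t|\le2\theta\}$.

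The equilibrium potential of a subset of the unit circle vanishes at the origin. Hence $\rho(K)$ equals the logarithmic capacity of the arc, which is $\sin\theta$ \cite{Ransford}. We have $\sin\theta\le\exp(-1/(288p^2))$. The upper bound follows from Theorem~\ref{thm:full} and $\|\bv\|\le\|A\bv\|_2\le12p\,\|\bv\|$.

(b) Answer in the same way with $k+1$ isometries $V_0,\dots,V_k$, and treat the output $\by$ as a last query. Extend $V_0$ to an orthogonal matrix $A$. Apply Lemma~\ref{le:hide} to $AV_1,\dots,AV_k$ and put $P_i=A^TT_i$. These data reproduce the answers, and $A\by=V_0\by$ is orthogonal to $\bb$. For $P=\sum_i\alpha_iP_i$ we have $AP=(I-S)(I+S)^{-1}$. This matrix is orthogonal, and its eigenvalues are $e^{2i\arctan s}$ with $|s|\le\tan\theta$.
\end{proof}

For $k=2p$ every factor in \eqref{eq:Lambda} is at least $2$. A residual method then needs $2^{k/2-2}-k$ queries, in the worst case, before it makes any progress. The untruncated Galerkin iteration reaches relative residual $\varepsilon$ in $O(k^2\log(k/\varepsilon))$ steps. For fixed $p\ge2$ the lower bound grows like $k^p$, whereas the number of steps in Theorem~\ref{thm:main} does not depend on $k$.

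In part (b), GMRES with the right combination converges with asymptotic factor at most $\sin\theta$. Thus, without definiteness of $A$ and without transposes, the rate of the best combination cannot be attained deterministically at a cost polynomial in $k$ and $p$, even when the preconditioned matrix is normal.

\section{Application to Schwarz preconditioners}\label{sec:6}

We return to the setting of \cite{ABV}. Let $I_0,\dots,I_{N_s}$ be the coarse and local prolongation matrices. We assume that they have full column rank and that their ranges span $\R^n$. Define
\[
B^{-1}=\sum_{j=0}^{N_s}I_j(I_j^TAI_j)^{-1}I_j^T,\qquad Z^{-1}=B^{-T}A_0B^{-1}.
\]
Let $\lambda_0$ and $\lambda_1$ be the extreme eigenvalues of the symmetric Schwarz operator $\sum_jI_j(I_j^TA_0I_j)^{-1}I_j^TA_0$, and let $\kappa_0=\lambda_1/\lambda_0$ be its condition number.

\begin{theorem}\label{thm:schwarz}
Let $A$ have angle $\theta$. The short-memory iteration satisfies
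\[
\|\be_m\|\le C\exp\bigl(-c\,m/\kappa_0^{\,s}\bigr)\|\be_0\|,\qquad m\le M,
\]
with $c,C$ depending only on $\theta$, in each of the following cases:
\begin{enumerate}
\item $B^{-1}\in\cP$, and $s=\pi/(2\pi-4\theta)$;
\item $B^{-1},B^{-T}\in\cP$, and $s=\pi/(2\pi-2\theta)<1$;
\item $Z^{-1}\in\cP$, and $s=\pi/(\pi-\theta)$.
\end{enumerate}
If several cases apply, all the corresponding bounds hold.
\end{theorem}

\begin{proof}
Each $I_j^TAI_j$ has angle $\theta$. Applying Lemma~\ref{le:basic} to these matrices and summing, we find that $B^{-1}$ has angle $\theta$ and
\begin{equation}\label{eq:schwarz}
\lambda_0\cos^2\theta\;A_0^{-1}\le(B^{-1})_0\le\lambda_1A_0^{-1}.
\end{equation}
Now apply Lemma~\ref{le:basic} to $A$. A multiple of $B^{-1}$ satisfies (H1) with $\kappa=\kappa_0/\cos^4\theta$ and $\theta_P=\theta$. A multiple of $B^{-1}+B^{-T}$ satisfies it with the same $\kappa$ and $\theta_P=0$.

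By \eqref{eq:schwarz} and Lemma~\ref{le:basic}, the singular values of $X=A_0^{1/2}B^{-1}A_0^{1/2}$ lie between $\lambda_0\cos^2\theta$ and $\lambda_1/\cos\theta$. Since $A_0^{1/2}Z^{-1}A_0^{1/2}=X^TX$, a multiple of $Z^{-1}$ satisfies (H1) with $\kappa=\kappa_0^2/\cos^8\theta$ and $\theta_P=0$. Theorem~\ref{thm:main} gives the three bounds.
\end{proof}

For the pair $(B^{-1},B^{-T})$, the one-step argument of \cite{ABV} gives an iteration count of order $\kappa_0^2$. The count above is sublinear in $\kappa_0$. For the pair $(B^{-1},Z^{-1})$, the iteration has the exponent of $B$ when $\theta<\pi/3$ and that of $Z$ when $\theta>\pi/3$, without being told which is smaller. One may also list the coarse solve and groups of local solves separately. The bound then holds for their best positive weights.

For nonsymmetric interior penalty discretizations that are coercive and bounded uniformly in the mesh size, such as the IIPG scheme with a sufficiently large penalty, $\theta$ does not depend on the mesh. For the two-level nonoverlapping method on nested quasi-uniform meshes of sizes $H$ and $h$, the symmetric theory gives $\kappa_0=O(H/h)$ \cite{FK,AA}. For fixed $H/h$ and a fixed tolerance, both the number of steps and the number of stored vectors are then bounded independently of $h$ and of the number of subdomains, for each of the two pairs above and for $B^{-1}$ alone.

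\end{document}
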